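# GENERIC PARAMETRIC WELL-POSEDNESS FOR ACCRETIVE VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational-like inequalities and inclusions governed by accretive operators in a Banach space $E$, with the right-hand side (the load) as a parameter. If $E$ is separable, they are well-posed at every solvable load outside a σ-porous set. The same holds for m-accretive inclusions in any space with the fixed point property. For separable $E$ and operators that are Lipschitz in $k$ further real parameters, we prove a sharp dimension theorem. For every load outside a meager and Haar null set, all solution sets of the family have dimension at most $k$, and uniqueness fails only on a set of parameters of dimension at most $k-1$. As an application, the cell problem for a continuous coercive Hamiltonian on the torus, convex or not, has a unique solution up to constants for a generic potential.

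2020 Mathematics Subject Classification: 49K40, 47H06, 47H09, 35F21.

Keywords and phrases: parametric well-posedness, variational-like inequalities, accretive operator, porous set, cell problem.

## 1. Introduction

Following Tykhonov [1], a problem is called well-posed when its approximate solutions converge to a unique solution. Lignola [2] studied this property for quasivariational inequalities, and Fang and Hu [3] for parametric variational inequalities. Wang and Cheng [4] characterized it for parametric quasivariational-like inequalities through the size of the approximate solution sets. Such criteria do not tell us how often well-posedness occurs, and the conditions on the data that guarantee it in [4] include compactness.

For minimization problems and monotone operators, generic answers are due to Stegall [5], Kenderov [6], and Preiss and Zajíček [7]. Zajíček [8, 9] also estimated the sets on which a monotone operator has values of large dimension. These results use a bilinear pairing between loads and solutions. The framework of [4] does not require linearity, and it contains the accretive variational inequalities of Aoyama et al. [10]. Much less is known for accretive problems. Veselý [11] studied the multivaluedness of the operator itself, rather than that of its inverse. Hochart [12] obtained uniqueness for generic loads in finite dimensions, with applications to stochastic games. The generic fixed point theorems of De Blasi and Myjak and of Reich and Zaslavski (see [13]) perturb the whole mapping.

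In this paper only the load is perturbed. In Section 3 we show that, in every separable Banach space, a solvable accretive problem is well-posed outside a σ-porous set of loads. Under geometric assumptions on the space, we remove separability and replace solvability by the existence of a bounded approximating sequence. In Section 4 we treat Lipschitz families with $k$ real parameters in separable spaces, and obtain sharp bounds for all their solution sets simultaneously. For Hamilton-Jacobi equations, this gives nonconvex counterparts, at the level of solutions, of theorems of Mañé [14] and of Bernard and Contreras [15].

## 2. Preliminaries

Let $E\ne\{0\}$ be a real Banach space, and let $B(x,r)$ denote a closed ball. Fix a mapping $j:E\to E^*$ such that
$$\langle u,j(u)\rangle=\|u\|^2=\|j(u)\|^2,\qquad j(\lambda u)=\lambda j(u)\quad(\lambda\in\mathbb R),$$
and put $\eta(u,v)=j(u-v)$. Let $K\subseteq E$ be nonempty, $F:K\to2^K$ and $A:K\to E$. For a *load* $x\in E$, consider the problem

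$(QVLI)_x$ Find $u\in K$ such that $u\in F(u)$ and $\langle Au-x,\eta(u,v)\rangle\le0$, $\forall v\in F(u)$.

This is the problem of [4] for the function $f(x,u,d)=\langle Au-x,j(d)\rangle$ with $d=u-v$. When $F\equiv K$, we write $(VLI)_x$. For $\varepsilon\ge0$, the approximate solution sets are
$$Q_\varepsilon(x)=\{u\in K: d(u,F(u))\le\varepsilon,\ \langle Au-x,\eta(u,v)\rangle\le\varepsilon,\ \forall v\in F(u)\}.$$
We call $A$ *η-monotone* if $\langle Au-Av,\eta(u,v)\rangle\ge0$ for all $u,v\in K$.

We also consider inclusions $x\in Au$ with $A:E\to2^E$, for which we put $Q_\varepsilon(x)=A^{-1}x$ for all $\varepsilon\geq 0$. Such an operator is *accretive* if
$$\|u-v\|\le\|u-v+s(x-y)\|,\qquad \forall x\in Au,\ y\in Av,\ s\ge0,$$
and *m-accretive* if, in addition, $I+A$ is onto. Every η-monotone mapping is accretive. The following definitions cover both kinds of problems.

**Definition 2.1.** A *family* is a collection of sets $Q_\varepsilon(x)\subseteq E$ ($x\in E$, $\varepsilon\ge0$) that is nondecreasing in $\varepsilon$. Its solution sets are $Q(x)=Q_0(x)$, and $x$ is *solvable* if $Q(x)\ne\emptyset$.

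(i) A sequence $\{u_n\}$ is *approximating* for $x$ if $u_n\in Q_{\varepsilon_n}(x_n)$ for some $\varepsilon_n\to0$ and $x_n\to x$.

(ii) The family is *well-posed at* $x$ if $Q(x)$ is a single point to which all approximating sequences for $x$ converge.

(iii) The family is *closed* if, for every $x$, the limit of each convergent approximating sequence for $x$ lies in $Q(x)$.

As in [4], let $Q_\varepsilon^\delta(x)=\bigcup_{y\in B(x,\delta)}Q_\varepsilon(y)$. We put
$$\omega(x)=\inf_{\varepsilon>0}\operatorname{diam}Q_\varepsilon^\varepsilon(x).$$

**Remark 2.1.** If $\omega(x)=0$, all approximating sequences for $x$ are Cauchy and have the same limit. Hence $\omega(x)=0$ implies well-posedness at $x$ in two cases: when $x$ is solvable, and when the family is closed and $x$ has an approximating sequence.

**Definition 2.2.** A family satisfies *Condition B* if, for all $R,\gamma>0$, there is $\varepsilon>0$ such that
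$$\|u-v\|\le\|u-v+s(x-y)\|+\gamma \tag{2.1}$$
whenever $u\in Q_\varepsilon(x)$, $v\in Q_\varepsilon(y)$, $\|x\|,\|y\|\le R$ and $0\le s\le R$.

**Lemma 2.1.** (i) *The family of an accretive inclusion satisfies Condition B. It is closed if $A$ has closed graph.*

(ii) *If $A$ is η-monotone, the family of $(VLI)_x$ satisfies Condition B. It is closed if $K$ is closed, $A$ is continuous and $E$ is smooth.*

(iii) *Let $E$ be uniformly smooth, $K$ bounded and closed, and $A$ bounded and continuous. Let $F(u)=m(u)+C\subseteq K$, where $C$ is nonempty and closed and $m:K\to E$ is a strict contraction. Put $g=I-m$, and suppose that $\langle Au-Av,j(gu-gv)\rangle\ge0$ on $K\times K$. Then the sets $g(Q_\varepsilon(x))$ form a closed family satisfying Condition B. This family is well-posed at $x$ exactly when $(QVLI)_x$ is.*

**Proof.** Assertion (i) is immediate.

For (ii), test the inequality for $u\in Q_\varepsilon(x)$ with $v$, test the inequality for $v\in Q_\varepsilon(y)$ with $u$, and add. This gives $\langle x-y,j(u-v)\rangle\ge-2\varepsilon$. Since $j(w)$ is a subgradient of $\frac12\|\cdot\|^2$ at $w$,
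$$\|u-v+s(x-y)\|^2\ge\|u-v\|^2-4s\varepsilon .$$
Thus (2.1) holds with $\gamma=2\sqrt{R\varepsilon}$. Closedness follows from the norm-to-weak* continuity of $j$ in a smooth space.

In (iii), $u\in Q_\varepsilon(x)$ means that $d(gu,C)\le\varepsilon$ and $\langle Au-x,j(gu-c)\rangle\le\varepsilon$ for all $c\in C$. Given $v\in Q_\varepsilon(y)$, take $c$ within $2\varepsilon$ of $gv$. As $j$ is uniformly continuous on bounded sets, we get $\langle Au-x,j(gu-gv)\rangle\le\varepsilon'$, where $\varepsilon'\to0$ as $\varepsilon\to0$, uniformly for $\|x\|\le R$. Condition B now follows as in (ii). The other claims hold because $g$ is bi-Lipschitz, $K$ and $C$ are closed, and $A$ and $j$ are continuous. □

**Definition 2.3.** A set $N\subseteq E$ is *porous at* $x$ if there is $c>0$ such that, for all small $r>0$, the ball $B(x,r)$ contains a ball of radius $cr$ disjoint from $N$. It is *porous* if it is porous at each of its points. A countable union of porous sets is *σ-porous*.

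This notion is also known as lower porosity. Every σ-porous set is meager. We need the following standard fact.

**Lemma 2.2.** *If $N$ is not σ-porous, then some $x\in N$ has the following property. For every $c>0$ there is $r>0$ such that each ball of radius $cr$ contained in $B(x,r)$ meets $N$ in a set that is not σ-porous.*

**Proof.** Let $O$ be the union of all open sets that meet $N$ in a σ-porous set. A metric space has a σ-discrete base, and the union of a discrete family of porous sets is porous. Hence $N\cap O$ is σ-porous, and $N\setminus O$ fails to be porous at one of its points $x$. Given $c$, there is then $r>0$ such that each ball of radius $cr/2$ in $B(x,r)$ meets $N\setminus O$. So each ball of radius $cr$ in $B(x,r)$ has an interior point outside $O$. □

## 3. Parametric Well-posedness for Generic Loads

We begin by showing that a distant approximate solution produces a hole in a set of loads. The lemma is a nonlinear version of an argument in [7].

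**Lemma 3.1.** *Suppose that Condition B holds. Let $D\subseteq E$, let $\varphi:D\to E$ be continuous, and let $a>0$. Assume that every $y\in D$ has an approximating sequence in $B(\varphi(y),a)$. Then $D$ is porous at each $x\in D$ with $\omega(x)>20a$.*

**Proof.** Put $z=\varphi(x)$. Let $r\in(0,1]$ be so small that $\|\varphi(y)-z\|\le a$ on $D\cap B(x,2r)$, and put $s=10a/r$. Take $\varepsilon\le r/40$ from Condition B with $\gamma=a$ and $R=s+\|x\|+2$.

Since $\operatorname{diam}Q_\varepsilon^\varepsilon(x)>20a$, there are $y\in B(x,\varepsilon)$ and $v\in Q_\varepsilon(y)$ with $\ell:=\|v-z\|>10a$. Put $e=(v-z)/\ell$. It suffices to show that the ball $B(x+re,r/4)\subseteq B(x,2r)$ misses $D$.

Suppose that it contains $x'\in D$. Then there are $y'\in B(x',\varepsilon)$ and $u\in Q_\varepsilon(y')$ with $\|u-z\|\le2a$. We have
$$s(y'-y)=10ae+w,\qquad\|w\|\le s(r/4+2\varepsilon)\le3a.$$
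By (2.1),
$$\ell-2a\le\|u-v\|\le\|(u-z)-(\ell-10a)e+w\|+a\le\ell-4a,$$
which is a contradiction. □

**Theorem 3.1.** *Let $E$ be separable, and let a family satisfy Condition B. Then the solvable loads at which it is not well-posed form a σ-porous set.*

**Proof.** Let $\{z_i\}$ be dense in $E$. For rational $a>0$, the set
$$\{x:\ Q(x)\cap B(z_i,a)\ne\emptyset,\ \omega(x)>20a\}$$
is porous by Lemma 3.1 with $\varphi\equiv z_i$. By Remark 2.1, these countably many sets cover the loads in question. □

In particular, Theorem 3.1 applies to $(VLI)_x$ for an arbitrary set $K$ and an arbitrary η-monotone mapping $A$.

Next we replace solvability by approximate solvability. For a bounded sequence, put
$$\operatorname{diam}_a\{u_n\}=\lim_m\operatorname{diam}\{u_n:n\ge m\}.$$
We say that $E$ has *property* (N) if, for every bounded divergent sequence $\{u_n\}$, there is $z\in E$ with
$$\liminf_n\|u_n-z\|<\operatorname{diam}_a\{u_n\}.$$

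Recall that $E$ has *uniform normal structure* if, for some $\theta<1$, every nonempty bounded convex set $C$ lies in a ball of radius $\theta\operatorname{diam}C$ centered in $C$. Applying this to the convex hull of a tail of the sequence, we see that all closed subspaces of such a space have (N). This includes uniformly convex spaces and uniformly smooth spaces (see [16]).

**Theorem 3.2.** *A separable Banach space $E$ has property* (N) *if and only if the following assertion holds:*

(W) *For every closed family satisfying Condition B, the loads that have a bounded approximating sequence, but at which the family is not well-posed, form a σ-porous set.*

*Moreover,* (W) *holds in any Banach space all of whose separable closed subspaces have* (N).

**Proof.** "⇒" We prove the last assertion at the same time. For $W\subseteq E$, let $\Lambda(W)$ be the set of loads having an approximating sequence in $W$. If (W) fails, Remark 2.1 gives $a,M>0$ such that
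$$N=\{x\in\Lambda(B(0,M)):\omega(x)>20a\}$$
is not σ-porous. We construct sets $W_1=B(0,M)\supseteq W_2\supseteq\cdots$ and points $u_n\in W_n$ such that no $N\cap\Lambda(W_n)$ is σ-porous.

We use an increasing sequence of finite sets $Z_n$. If $E$ is separable, $Z_n$ consists of the first $n$ terms of a dense sequence. Otherwise, enumerate the rationals starting with $0$, and let $Z_n$ consist of the linear combinations of $u_1,\dots,u_{n-1}$ with coefficients among the first $n$ rationals. In both cases, $Y=\overline{\bigcup_n Z_n}$ will be a separable closed subspace containing all $u_n$.

Given $W_n$, put
$$\rho_n=\inf\{r>0:\ N\cap\Lambda(W_n\cap B(z,r))\text{ is not σ-porous for some }z\in E\}.$$
Then $\rho_n\le M$, and $\rho_n\ge a$ by Lemma 3.1. By the definition of $\rho_n$, there are $z\in E$ and $r<\rho_n+1/n$ such that
$$N'=\big(N\cap\Lambda(W_n\cap B(z,r))\big)\setminus\bigcup_{b\in Z_n}\Lambda\big(W_n\cap B(b,\rho_n-1/n)\big)$$
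is not σ-porous. Here a ball of negative radius is empty. By Lemma 2.2, there are $x\in N'$ and $t>0$ such that every ball of radius $t/n$ centered in $B(x,tr)$ meets $N'$ in a set that is not σ-porous. Take $\varepsilon$ from Condition B with $\gamma=1/n$ and $R=1/t+\|x\|+t(r+2)$.

The load $x$ has an approximating sequence in $W_n\cap B(z,r)$. Only finitely many of its terms lie in the balls $B(b,\rho_n-1/n)$, $b\in Z_n$. Hence we can choose $y\in B(x,t/n)$ and $u_n\in Q_\varepsilon(y)\cap W_n\cap B(z,r)$ such that
$$\|u_n-b\|>\rho_n-1/n,\qquad\forall b\in Z_n. \tag{3.1}$$

Let $x'\in N'\cap B(x+t(u_n-z),t/n)$, and take an approximating sequence for $x'$ in $W_n\cap B(z,r)$. Each sufficiently late term $v$ belongs to $Q_\varepsilon(y')$ for some $y'\in B(x',t/n)$. Then $(y'-y)/t=u_n-z+w$ with $\|w\|\le3/n$. So (2.1) with $s=1/t$ gives
$$\|v-u_n\|\le\|v-z+w\|+1/n\le\rho_n+5/n.$$
Thus all these loads $x'$ lie in $\Lambda(W_{n+1})$, where $W_{n+1}=W_n\cap B(u_n,\rho_n+5/n)$. This completes the induction.

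The sequence $\{\rho_n\}$ is nondecreasing, with a limit $\rho\ge a$. Since $u_m\in W_{n+1}$ for $m>n$, we have $\operatorname{diam}_a\{u_n\}\le\rho$. By (3.1), $\liminf_n\|u_n-b\|\ge\rho$ for all $b\in Y$. Hence $\{u_n\}$ diverges and $Y$ fails (N), a contradiction.

"⇐" Suppose that $E$ fails (N). After scaling, there is a sequence with $\operatorname{diam}_a\{u_n\}=1$ and $\liminf_n\|u_n-z\|\ge1$ for all $z$. The last estimate is uniform for $z$ in a compact set. Let $\{x_n\}$ be dense in $E$. Passing to a subsequence of $\{u_n\}$, chosen term by term, we may assume that
$$\|u_n-u_i+s(x_n-x_i)\|\ge1-1/n,\qquad i<n,\quad0\le s\le n.$$
Then $Q_\varepsilon(x)=\{u_n:x_n=x,\ n\varepsilon\ge1\}$ satisfies Condition B. Every load has a bounded approximating sequence, and no approximating sequence converges. The family is therefore closed and nowhere well-posed, so (W) fails. □

**Remark 3.1.** Under the assumptions of Lemma 2.1(iii), Theorem 3.2 applies to $(QVLI)_x$. The criterion in [4, Theorem 3.2] has two parts: the sets $Q_\varepsilon^\delta(x)$ are nonempty, and their diameters tend to zero. For these problems, the first part implies the second outside a σ-porous set of loads.

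For m-accretive operators, another geometric assumption is available. The space $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point.

**Theorem 3.3.** *Let $E$ be a Banach space, not necessarily separable, with the fixed point property, and let $A$ be m-accretive. Then every load with a bounded approximating sequence is solvable. The inclusion $x\in Au$ is well-posed at all such loads outside a σ-porous set.*

**Proof.** The resolvent $G=(I+A)^{-1}$ is nonexpansive on $E$, and $x\in Au$ is equivalent to $u=G(u+x)$. Let $\Phi$ be the smallest set of mappings $E\to E$ that contains $I$ and is closed under rational linear combinations and under $\varphi\mapsto G\circ\varphi$. It is countable, and its members are continuous. For each $x$, the set
$$Y_x=\overline{\{\varphi(x):\varphi\in\Phi\}}$$
is a closed subspace that contains $x$ and is invariant under $G$.

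Let $\{u_n\}$ be bounded, with $x_n\in Au_n$ and $x_n\to x$. Put $\tau(z)=\limsup_n\|u_n-z\|$. Since
$$\|u_n-G(z+x)\|\le\|u_n-z\|+\|x_n-x\|,$$
the mapping $z\mapsto G(z+x)$ preserves the nonempty bounded closed convex set $\{z\in Y_x:\tau(z)\le\tau(0)\}$. A fixed point in this set belongs to $Q(x)\cap Y_x$.

If the inclusion is not well-posed at $x$, then $\omega(x)>0$. Hence $x$ belongs to one of the sets
$$\{y:\ Q(y)\cap B(\varphi(y),a)\ne\emptyset,\ \omega(y)>20a\},$$
where $\varphi\in\Phi$ and $a>0$ is rational. Each of these sets is porous by Lemma 3.1. □

**Corollary 3.1.** *Let $E$ have the fixed point property, and let $T:E\to E$ be nonexpansive with bounded range. For every $x$ outside a σ-porous set, the mapping $T+x$ has a unique fixed point, and every sequence with $u_n-Tu_n\to x$ converges to it in norm. In particular, so do the iterates $u_{n+1}=\frac12(u_n+Tu_n+x)$, from any starting point.*

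**Proof.** The operator $I-T$ is accretive, and it is m-accretive by the contraction principle. For every $x$, the iterates are bounded. Ishikawa's theorem [17] states that bounded averaged iterates of a nonexpansive mapping have residuals tending to zero, so $u_n-Tu_n\to x$. Now apply Theorem 3.3. □

**Remark 3.2.** Reflexive spaces with normal structure have the fixed point property by Kirk's theorem (see [16]). The recent preprint [18] asserts this property for every real reflexive Banach space. With that result, Theorem 3.3 and Corollary 3.1 hold in all reflexive spaces. None of our proofs uses [18]. An exceptional set is necessary, since averaged iterates can fail to converge in norm even in Hilbert space [19].

The following examples show the role of the assumptions.

**Example 3.1.** Separability cannot be dropped from Theorem 3.1. Let $\Sigma$ be the set of finite sequences of integers, and let $E=\ell_\infty(\Sigma)$. Write $[t]$ for the point of $[-1,1]$ nearest to $t$. Define a nonexpansive mapping by
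$$(Tu)(\emptyset)=0,\qquad(Tu)(\alpha,n)=[u(\alpha)-n].$$
For every $x$, the equation $u-Tu=x$ has exactly one solution, found by recursion on the length of $\alpha$.

Starting from $\alpha_0=\emptyset$, choose $\alpha_{l+1}=(\alpha_l,n_l)$ with $|u(\alpha_l)-n_l|\le1/2$. Increase $x$ by $1/(2m)$ at $\alpha_1,\dots,\alpha_m$. By induction, the new solution equals $u(\alpha_l)+l/(2m)$ at $\alpha_l$ for $l\le m$. Its distance from $u$ is therefore at least $1/2$, for every $m$. Thus the equation is well-posed at no load.

**Example 3.2.** Reflexivity does not imply (W), even for inclusions. Give $\ell_2$ the norm $\max\{\|u\|_\infty,\frac12\|u\|_2\}$. Take a dense sequence with $x_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$, and define $A$ on $\{e_n\}$ by $Ae_n=x_n$. For $i<n$, the $n$th coordinate gives
$$\|e_n-e_i+s(x_n-x_i)\|\ge1=\|e_n-e_i\|.$$
So $A$ is accretive, and its graph is closed. Yet every load has a bounded divergent approximating sequence.

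**Example 3.3.** The Radon-Nikodým property, which suffices for Stegall's principle, does not suffice in Corollary 3.1. Give $\ell_1$ Lim's norm $\max\{\|u^+\|_1,\|u^-\|_1\}$ (see [16]). Let $w=(2^{-i})_i$ and $Tu=(u-\theta(u)w)^+$, where $\theta(u)$ is the unique real number for which the coordinates of $Tu$ sum to $1$.

If $\theta(u)\ge\theta(v)$, then
$$\|Tu-Tv\|=\|(Tu-Tv)^+\|_1\le\|(u-v)^+\|_1.$$
Hence $T$ is nonexpansive with bounded range. Since $u-Tu\le\theta(u)w$, every solvable load lies in the meager set $\bigcup_n\{x:x\le nw\}$.

## 4. Parametric Well-posedness in Generalized Sense and Dimension of Solution Sets

The definitions in [4] concern all values of a parameter at once. When the operator depends on $p\in\mathbb R^k$, a generic load need not give uniqueness for every $p$. In this section we determine how large the solution sets can be, and for how many $p$.

Let $k\ge0$, and let $Q(p,x)\subseteq E$ be possibly empty solution sets, for $p\in\mathbb R^k$ and $x\in E$. We say that they satisfy *Condition L* if, for every $M$, there is $L>0$ such that
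$$\|u-v\|\le\|u-v+s(x-y)\|+sL|p-q|,\qquad\forall s\ge0, \tag{4.1}$$
whenever $u\in Q(p,x)$, $v\in Q(q,y)$, and $p,q,x,y,u,v$ all have norm at most $M$.

For instance, consider $(VLI)_x$ with η-monotone mappings $A_p$ such that $\|A_pu-A_qu\|\le L|p-q|$. As in Lemma 2.1,
$$\langle x-y,j(u-v)\rangle\ge-L|p-q|\,\|u-v\|.$$
Pairing $u-v+s(x-y)$ with $j(u-v)$ then gives (4.1).

For a finite set $U\subseteq E$ with at least two points, let $\Delta(U)$ and $\sigma(U)$ be the largest and the smallest distance between distinct points of $U$. For $S\subseteq E$, put
$$\kappa(S)=\sup_{U\subseteq S}\frac{\log\#U}{\log\big(1+\Delta(U)/\sigma(U)\big)},$$
with $\kappa(S)=0$ if $S$ has at most one point. If $S$ has two distinct points, then $\kappa(S)\ge1$. By taking maximal separated subsets, we see that a subset of $S$ of diameter $\Delta$ is covered by at most $(1+\Delta/r)^{\kappa(S)}$ balls of radius $r$. Thus the Hausdorff dimension satisfies $\dim_HS\le\kappa(S)$. If $\kappa(S)<\infty$, bounded subsets of $S$ have Kuratowski measure of noncompactness zero.

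We allow the loads to come from a smaller space, such as a space of smooth functions. Let $X$ be a separable Fréchet space with a continuous linear mapping $X\to E$ having dense range. We omit this mapping from the notation, and $\|\cdot\|$ always denotes the norm of $E$.

A Borel subset of $X$ is *Haar null* if some Borel probability measure vanishes on all its translates. We call a set *negligible* if it is covered by countably many closed Haar null sets. A closed Haar null set is nowhere dense, and a countable union of Haar null sets is Haar null [20]. So a negligible set is small in both category and measure.

**Theorem 4.1.** *Let $E$ be separable, and suppose that Condition L holds. For every $x\in X$ outside a negligible set, the following assertions hold:*

(i) *For all $p\in\mathbb R^k$, we have $\kappa(Q(p,x))\le k$. That is, every finite set $U\subseteq Q(p,x)$ with at least two points satisfies*
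$$\#U\le\big(1+\Delta(U)/\sigma(U)\big)^k .$$

(ii) *For all $d\in(0,k]$,*
$$\dim_H\{p:\kappa(Q(p,x))\ge d\}\le k-d .$$

*In particular, the parameters with more than one solution form a set of Hausdorff dimension at most $k-1$, which is empty if $k=0$.*

**Proof.** As in [8], we split the problem into countably many pieces. Since no convexity is available, we test each piece on a self-similar set of loads built from the solutions themselves.

Let $X_0\subseteq X$ be countable and dense in $E$. A *datum* consists of a set $U\subseteq X_0$ of $m\ge2$ points that are distinct in $E$, rationals $t\in(0,1)$ and $a>0$, and a positive integer $M$, such that
$$c:=\sigma(U)-\frac t{1-t}\Delta(U)-4a>0 .$$
There are countably many data. Fix one, put $b=\log m/\log(1/t)$, and let $L$ correspond to $M$ in Condition L.

Consider the pairs $(p,x)$ with $|p|,\|x\|\le M$ such that $Q(p,x)\cap B(0,M)$ meets $B(u,a)$ for every $u\in U$. Let $Z$ be the closure of this set of pairs in $\mathbb R^k\times X$, and put $Z(x)=\{p:(p,x)\in Z\}$. By (4.1) and continuity,
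$$\|u-v\|\le\|u-v+s(x-y)\|+sL|p-q|+4a \tag{4.2}$$
for all $(p,x),(q,y)\in Z$, all $u,v\in U$ and all $s\ge0$.

We first estimate $Z(x)$ for a random load. Let $w=(w_0,w_1,\dots)$ have independent terms, uniformly distributed on $U$, and put
$$\pi(w)=\sum_{i\ge0}t^iw_i\in X.$$
Fix any $x_0\in X$ and write $Z_w=Z(x_0+\pi(w))$. Suppose that $w$ and $w'$ first differ at the index $i$, and let $p\in Z_w$ and $q\in Z_{w'}$. Apply (4.2) with $u=w_i'$, $v=w_i$ and $s=t^{-i}$. Since
$$u-v+s(\pi(w)-\pi(w'))=\sum_{l>i}t^{l-i}(w_l-w_l')$$
has norm at most $t\Delta(U)/(1-t)$, we obtain
$$L|p-q|\ge ct^i. \tag{4.3}$$

For $n\ge1$, cover $\{|p|\le M\}$ by at most $Ct^{-nk}$ cells of diameter at most $ct^n/L$, where $C$ is independent of $n$. By (4.3), all sequences $w$ for which $Z_w$ meets a given cell have the same first $n$ terms. If there are such sequences, assign this word of length $n$ to the cell.

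Let $N_n(w)$ count the cells whose assigned word is $(w_0,\dots,w_{n-1})$. These cells cover $Z_w$. Each word has probability $m^{-n}=t^{nb}$, and so
$$\mathbb E\,N_n\le Ct^{n(b-k)} .$$
If $b>k$, it follows that $Z_w=\emptyset$ almost surely. If $b\le k$ and $\beta>k-b$, then $\sum_nt^{n\beta}N_n<\infty$ almost surely. In that case the Hausdorff content $\mathcal H^\beta_\infty(Z_w)$ vanishes almost surely.

Next we define the exceptional sets. If $b>k$, we take $\{x:Z(x)\ne\emptyset\}$. If $b\le k$, we take all the sets
$$\{x:\mathcal H^\beta_\infty(Z(x))\ge1/l\},\qquad\beta>k-b\text{ rational},\quad l=1,2,\dots.$$
Since $Z$ is closed and $\{|p|\le M\}$ is compact, an open set containing $Z(x)$ contains $Z(x')$ for all $x'$ near $x$. As Hausdorff content can be computed with open covers, all the exceptional sets are closed. They are Haar null, as the law of $\pi(w)$ shows, because $x_0$ was arbitrary. Thus, for $x$ outside a negligible set, every datum satisfies
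$$Z(x)=\emptyset\ \text{ if }b>k,\qquad\dim_HZ(x)\le k-b\ \text{ if }b\le k. \tag{4.4}$$

Finally, fix such an $x$, and suppose that $\kappa(Q(p,x))>d'\ge0$. There is a set $U'\subseteq Q(p,x)$ of $m\ge2$ points with
$$\log m>d'\log\big(1+\Delta(U')/\sigma(U')\big).$$
Choose a positive rational $t<\sigma(U')/(\sigma(U')+\Delta(U'))$ so close to this bound that $b>d'$. Then $\sigma(U')>t\Delta(U')/(1-t)$. For small rational $a$, replace each point of $U'$ by a point of $X_0$ within distance $a$. With $M$ large, this gives a datum such that $b>d'$ and $p\in Z(x)$.

For $d'=k$, this contradicts (4.4), which proves (i). For $d'<d\le k$, it shows that the set in (ii) is covered by countably many sets of dimension at most $k-d'$. Letting $d'\to d$ proves (ii). □

**Example 4.1.** The bounds are attained. Let $1\le d\le k$ be an integer, $E=\ell_\infty^d$, $K=[0,1]^d$ and $A_pu=(p_1,\dots,p_d)$. For every load $x$, the solution set of $(VLI)_x$ is all of $K$ on the $(k-d)$-dimensional plane $(p_1,\dots,p_d)=x$. The grid $U=\{0,1/n,\dots,1\}^d$ satisfies $\#U=(1+\Delta(U)/\sigma(U))^d$. So (ii) is sharp for integer $d$, and $d=k$ gives equality in (i).

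**Remark 4.1.** For $(VLI)_x$ with mappings $A_p$ as above, suppose also that $E$ is separable and smooth, $K$ is compact and each $A_p$ is continuous. Every approximating sequence, now with $p_n\to p$ as well, has a subsequence converging to a solution. So at each solvable parameter the problem is well-posed in the generalized sense of [4], and it is well-posed if the solution is unique. For a generic load, Theorem 4.1 adds that all solution sets have dimension at most $k$, and that the two notions differ only on a set of parameters of dimension at most $k-1$.

We close with an application in a space that is neither smooth nor reflexive. Let $\mathbb T^n$ be the flat torus. The *cell problem* with potential $V\in C(\mathbb T^n)$ is to find a constant $c$ and a continuous viscosity solution $u$ of
$$H(p,\xi,Du(\xi))=V(\xi)+c,\qquad\xi\in\mathbb T^n. \tag{4.5}$$
Let $E=C(\mathbb T^n)/\mathbb R$, with the norm $\operatorname{osc}u=\max u-\min u$. Let $Q(p,V)\subseteq E$ be the set of solutions modulo constants. It depends only on the class of $V$ in $E$.

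**Theorem 4.2.** *Let $H:\mathbb R^k\times\mathbb T^n\times\mathbb R^n\to\mathbb R$ be continuous, and let $r\in\{0,1,\dots,\infty\}$. Suppose that the following conditions hold:*

(i) *$H(p,\xi,z)\to+\infty$ as $|z|\to\infty$, uniformly in $\xi$ and in bounded $p$;*

(ii) *on each bounded set, $H$ is Lipschitz in $p$, uniformly in $(\xi,z)$.*

*Then, for every $V\in C^r(\mathbb T^n)$ outside a negligible set, all the sets $Q(p,V)$ are nonempty and compact and satisfy the conclusions of Theorem 4.1. Outside a set of parameters of Hausdorff dimension at most $k-1$, which is empty if $k=0$, the solution is unique up to constants. At these parameters the problem is well-posed: if $p_i\to p$ and $V_i\to V$ in $E$, then any $u_i\in Q(p_i,V_i)$ converge in $E$ to the solution.*

**Proof.** We use three standard facts for continuous coercive Hamiltonians (see [21]). The cell problem is solvable, by the theorem of Lions, Papanicolaou and Varadhan. Subsolutions of $H\le C$ are Lipschitz, with a constant determined by $C$ and the coercivity. Viscosity solutions are stable under locally uniform limits of the solutions and the data.

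Testing (4.5) with constants at a minimum point and at a maximum point of $u$ gives
$$\|V+c\|_\infty\le\|H(p,\cdot,0)\|_\infty+\operatorname{osc}V. \tag{4.6}$$
So the solutions are equi-Lipschitz when $|p|$ and $\operatorname{osc}V$ are bounded. By the Arzelà-Ascoli theorem and stability, $Q(p,V)$ is compact, and uniqueness implies the stated well-posedness. It remains to check Condition L.

Let $(u,c)$ solve (4.5) for $(p,V)$, and let $(v,c')$ solve it for $(q,W)$, where $|p|,|q|,\operatorname{osc}V,\operatorname{osc}W\le M$. Regard the functions as periodic on $\mathbb R^n$. Let $(\xi_\delta,\zeta_\delta)$ maximize
$$u(\xi)-v(\zeta)-|\xi-\zeta|^2/(2\delta),$$
and put $z_\delta=(\xi_\delta-\zeta_\delta)/\delta$. The viscosity inequalities give
$$H(p,\xi_\delta,z_\delta)\le V(\xi_\delta)+c,\qquad H(q,\zeta_\delta,z_\delta)\ge W(\zeta_\delta)+c'.$$
By (i) and (4.6), $|z_\delta|$ is bounded in terms of $M$. Along a sequence $\delta\to0$, the vectors $z_\delta$ converge, and $\xi_\delta$ and $\zeta_\delta$ converge in $\mathbb T^n$ to a maximum point $\xi_+$ of $u-v$. By (ii),
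$$(V-W)(\xi_+)+c-c'\ge-L_0|p-q|,$$
where $L_0$ depends only on $H$ and $M$. Exchanging $u$ and $v$, we find a minimum point $\xi_-$ of $u-v$ with
$$(V-W)(\xi_-)+c-c'\le L_0|p-q|.$$
Evaluating at $\xi_+$ and $\xi_-$, we obtain
$$\operatorname{osc}\big(u-v+s(V-W)\big)\ge\operatorname{osc}(u-v)-2sL_0|p-q|,\qquad s\ge0.$$
This is (4.1). Now apply Theorem 4.1 with $X=C^r(\mathbb T^n)$. □

**Remark 4.2.** Take $k=n$ and $H(p,\xi,z)=H_0(\xi,p+z)$, with $H_0$ coercive and locally Lipschitz. For a generic smooth potential, the correctors modulo constants then form a set of dimension at most $n$ for every $p\in\mathbb R^n$.

For Tonelli Lagrangians on $\mathbb T^n$, Mañé [14] proved generic uniqueness of the minimizing measure for fixed $p$. Bernard and Contreras [15] proved that, generically, there are at most $n+1$ ergodic minimizing measures for every $p$. Through weak KAM theory, these results give uniqueness of correctors and the dimension bound $n$, respectively. That approach needs convexity in $z$, which Theorem 4.2 does not assume. Theorem 4.2 makes no assertion about minimizing measures.
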